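# Fractional Winding Numbers and Wasserstein Propagation on the Circle

Claude

*Autonomous unpublished manuscript*

## Abstract

Wind directions, times of day, and other periodic data give rise to probability distributions on a circle. An ordinary map from a graph to the circle winds an integer number of times around each cycle, and this paper asks what becomes of these integers under Wasserstein propagation. We show that they become real numbers, which around unlabeled cycles are unique and continuous in the labels. Together with the shifts between labels, they carry all of the nonlinearity of the problem. Propagation therefore reduces to a finite-dimensional convex program, solvable to fixed accuracy with a number of sparse linear solves that does not depend on the graph. We also disprove the conjecture that point labels propagate to points, characterize the graphs on which it holds, and show that high-precision propagation is #P-hard.

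## 1. Introduction

Graph-based semi-supervised learning extends labels from a few vertices of a graph to all of them. When the labels are probability distributions, Solomon et al. (2014) propose minimizing the sum of squared Wasserstein distances along edges. On the real line, they reduce this problem to one Laplacian solve per quantile. On the circle, which they use for wind data, they resort to a linear program with $m^2$ variables per edge for $m$ bins. They leave two matters open there: finding a faster method, and proving their experimental observation that point masses propagate to point masses.

Transport between *two* distributions on the circle is well understood (Delon et al., 2010; Rabin et al., 2011), and it can be approximated by linearizing at a reference distribution (Díaz Martín et al., 2024). General targets have been treated numerically by entropic regularization (Solomon et al., 2015) and by dynamical formulations (Lavenant et al., 2018). Brenier (2003) and Lavenant (2019) study the continuum problem with convex Euclidean targets, where point labels do yield point-valued solutions. Lavenant also shows that a distribution-valued map need not be a superposition of point-valued maps with the same mean energy. We know of no exact counterpart of the quantile solve for the circle on general graphs.

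The goal of this paper is to supply one, starting from a topological question: *how many times does a propagated field of distributions wind around a cycle of the graph?* The answer is a real number, and it has three consequences.

- Propagation is a convex problem in one real variable per edge. For histograms with positive densities, its condition number is at most the ratio of the largest to the smallest density, on every graph.
- Point labels admit a point-valued solution for all weights and label positions exactly when no unlabeled cycle is joined to the labels by three disjoint paths. On every other graph they can propagate to Cantor sets, although for almost all data the solution has finitely many atoms.
- Accuracy $\varepsilon$ costs $O(\varepsilon^{-2}\log\varepsilon^{-1})$ sparse solves for arbitrary labels and $O(\log^2\varepsilon^{-1})$ for analytic ones. For labels with two atoms, time polynomial in $\log\varepsilon^{-1}$ is impossible unless $\mathrm{FP}=\#\mathrm{P}$.

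Several ideas are borrowed. Our convexity proof adapts the boundary formula for Dirichlet energy of Douglas (1931) and Doob (1962). Our linear systems are the magnetic Laplacians used in angular synchronization (Singer, 2011; Gao & Zhao, 2019). The qualitative picture comes from Aubry–Mather theory, which also underlies Delon et al. (2010). In that language, quantile functions are hull functions and our reduced energy is a minimal average action (Mather, 1991; Candel & de la Llave, 1998). In particular, Aubry (1983) found Cantor ground states and locking at rational values in a chain closely related to the case of one unlabeled cycle.

**Overview** We define winding numbers (§2), derive the reduced problem (§3), and establish its properties (§3.1). We apply it to point labels (§3.2) and then give an algorithm (§4) and a hardness result (§5). A small example closes the paper (§6).

## 2. Preliminaries and Motivation

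### 2.1. Propagation on Graphs

Let $G=(V,E)$ be a finite simple graph with weights $\omega_e>0$, labeled vertices $V_0$, and unlabeled vertices $U=V\setminus V_0$. We assume that every vertex has a path to $V_0$. Edges within $V_0$ contribute only a constant, so we assume there are none. Put $d_v:=\sum_w\omega_{vw}$ and $D:=\sum_{b\in V_0}d_b$.

Let $\mathbb S^1=\mathbb R/\mathbb Z$ with its geodesic distance. Given $\rho_b\in\mathrm{Prob}(\mathbb S^1)$ for $b\in V_0$, a *solution* is an extension to $V$ minimizing

$$\mathcal E[\rho]:=\sum_{uv\in E}\omega_{uv}\,\mathcal W_2^2(\rho_u,\rho_v).$$

A *flux* is a real function on oriented edges with $\theta_{vu}=-\theta_{uv}$. We write $\|\theta\|_\omega^2:=\sum_e\omega_e\theta_e^2$, and $\theta(\gamma)$ for the sum of $\theta$ along a walk $\gamma$. A *gauge change* adds $(df)_{uv}:=f_v-f_u$, where $f$ vanishes on $V_0$. Let $\mathcal F$ be the orthogonal complement of the gauge changes and $P$ the orthogonal projection onto $\mathcal F$.

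The random walk on $G$ steps from $u$ to $v$ with probability $\omega_{uv}/d_u$. An *excursion* is a walk $\gamma$ of positive length whose ends $\gamma_-,\gamma_+$ are labeled and whose other vertices are not. Its weight $w(\gamma)$ is $d_{\gamma_-}$ times its probability, and is unchanged by reversal. The time to reach $V_0$ has an exponential tail, which makes all sums over walks below converge.

### 2.2. Distributions on the Circle

A *quantile function* of $\rho\in\mathrm{Prob}(\mathbb S^1)$ is a nondecreasing, right-continuous $Q:\mathbb R\to\mathbb R$ with $Q(s+1)=Q(s)+1$ that pushes the uniform distribution on $[0,1)$ to $\rho$ modulo 1. It is unique up to the shifts $T_tQ:=Q(\cdot+t)$. These shifts are isometries of the affine space $\mathcal H$ of functions $s+(\text{periodic})$, with the $L^2[0,1]$ distance $\|\cdot\|_2$.

**Proposition 1.** *[Delon et al. (2010); Rabin et al. (2011)] If $Q_0,Q_1$ are quantile functions of $\rho_0,\rho_1$, then*

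$$\mathcal W_2^2(\rho_0,\rho_1)=\min_{t\in\mathbb R}C(t),\qquad C(t):=\|Q_0-T_tQ_1\|_2^2. \tag{1}$$

Expand $Q(s)=s+\sum_kq(k)e^{2\pi iks}$. Exactly one shift of $Q$ is *centered*, meaning $q(0)=0$. The derivative $\mu:=dQ$ is a probability measure on $\mathbb R/\mathbb Z$ whose $k$-th Fourier coefficient is $2\pi ik\,q(k)$ for $k\neq0$. Hence $|q(k)|\le 1/(2\pi|k|)$. For centered $Q_0,Q_1$, Parseval's identity gives

$$C(t)=t^2+\sum_{k\ne0}|q_0(k)-e^{2\pi ikt}q_1(k)|^2. \tag{2}$$

Differentiating twice in the sense of distributions yields

$$C''=2\nu, \tag{3}$$

where $\nu$ is the periodic extension of the law of $S_1-S_0$ for independent $S_j\sim\mu_j$. Thus $C$ is convex and is not affine on any interval longer than 1. Other choices of quantile functions only translate $C$.

Given a map $\rho$ with quantile functions $Q_v$, call $\theta$ *optimal for $\rho$* if $\theta_{uv}$ minimizes $\|Q_u-T_tQ_v\|_2$ on every edge. For a closed walk $c$, we call $\theta(c)$ a **winding number** of $\rho$ around $c$. Shifting the $Q_v$ does not affect it.

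For point masses $\rho_v=\delta_{a_v}$, take $Q_v(s)=a_v+\lfloor s\rfloor$. An integer $\theta_{uv}$ minimizing $|a_v+\theta_{uv}-a_u|$ is optimal, so we recover the classical winding number.

## 3. Propagation with Flux

Fix quantile functions $Q_b$ for the labels. Proposition 1 suggests minimizing

$$F(Q,\theta):=\sum_{uv\in E}\omega_{uv}\|Q_u-T_{\theta_{uv}}Q_v\|_2^2$$

first over $(Q_v)_{v\in U}\in\mathcal H^U$, ignoring monotonicity, and only afterward over $\theta$.

> REDUCED PROPAGATION PROBLEM
>
> Minimize $\Phi(\theta):=\min_QF(Q,\theta)$ over all fluxes $\theta$.

**Proposition 2.** *For each $\theta$, the unique minimizer of $F(\cdot,\theta)$ is*

$$Q_v^\theta(s)=\mathbb E_v\big[Q_B(s+\Theta)\big], \tag{4}$$

*where $B$ is the first labeled vertex hit by the random walk from $v$, and $\Theta$ is the flux along that walk. These are quantile functions of a map $\rho^\theta$. Moreover, $\min\mathcal E=\min\Phi$, and the solutions are exactly the maps $\rho^\theta$ with $\theta$ minimizing $\Phi$. The minimizers of $\Phi$ are exactly the fluxes that are optimal for some solution.*

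*Proof.* Conditioning on the first step gives

$$d_vQ^\theta_v=\sum_w\omega_{vw}T_{\theta_{vw}}Q^\theta_w\qquad\forall\,v\in U, \tag{5}$$

which is the stationarity condition for $F(\cdot,\theta)$. This quadratic is strictly convex because every vertex is connected to $V_0$. The series (4) converges locally uniformly and averages quantile functions, so $Q^\theta_v$ is one too.

By (1), $\mathcal E[\rho^\theta]\le\Phi(\theta)$. Conversely, if $\theta$ is optimal for an extension $\rho$ with quantile functions $Q$, then $\Phi(\theta)\le F(Q,\theta)=\mathcal E[\rho]$. So the infima agree, and the equality cases give the statements about minimizers. Attainment follows from (6) below. □

Shifts are diagonal in the Fourier basis. For centered labels, the modes separate:

$$\Phi(\theta)=\|P\theta\|_\omega^2+\sum_{k\ne0}M_k(\theta),\qquad M_k(\theta):=\min_{\substack{z:V\to\mathbb C\\ z_b=q_b(k)\text{ on }V_0}}\ \sum_{uv\in E}\omega_{uv}|z_u-e^{2\pi ik\theta_{uv}}z_v|^2. \tag{6}$$

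The minimizer $z(k)$ consists of the $k$-th coefficients of the $Q_v^\theta$. It solves a sparse, positive definite *magnetic Laplacian* system,

$$d_vz_v=\sum_w\omega_{vw}e^{2\pi ik\theta_{vw}}z_w\qquad\forall\,v\in U. \tag{7}$$

Testing with $z=0$ on $U$ gives $M_k\le D/(4\pi^2k^2)$, so $\sum_{k\neq0}M_k\le D/12$. Hence $\Phi$ is continuous. It is invariant under gauge changes, which only shift the $Q^\theta_v$, and it is coercive on $\mathcal F$. Its minimizers in $\mathcal F$ exist and satisfy $\|\theta\|_\omega^2\le\Phi(0)\le D/12$.

### 3.1. Theoretical Properties

Each $M_k$ is periodic in $\theta$, so one might expect (6) to have many local minima. A second formula shows that every local minimum is global.

**Proposition 3.** *Let $C_\gamma(t):=\|Q_{\gamma_-}-T_tQ_{\gamma_+}\|_2^2$. Summing over all excursions,*

$$\Phi(\theta)=\frac12\sum_\gamma w(\gamma)\,C_\gamma(\theta(\gamma)). \tag{8}$$

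*In particular, $\Phi$ is convex.*

*Proof.* Start the random walk $X_n$ at $b\in V_0$, and let $\tau\ge1$ be its first return to $V_0$. Let $\Theta_n$ be the flux along the first $n$ steps and $Y_n:=T_{\Theta_n}Q^\theta_{X_n}$. By (5), $(Y_{n\wedge\tau})_{n\ge1}$ is a martingale. It stays within distance $O(\tau)$ of $Y_0$, so it is bounded in mean square. Its increments are orthogonal to one another and to $Y_1-Y_0$. Therefore

$$\mathbb E_b\|Y_\tau-Y_0\|_2^2=\mathbb E_b\sum_{n<\tau}\|Y_{n+1}-Y_n\|_2^2 .$$

Multiply by $d_b$ and sum over $b$. The left side becomes $\sum_\gamma w(\gamma)C_\gamma(\theta(\gamma))$.

On the right, a step from $u$ to $v$ contributes $\|Q^\theta_u-T_{\theta_{uv}}Q^\theta_v\|_2^2$. By reversing walks, the total weight of visits to $u\in U$ is $d_u$ times the probability of reaching $V_0$ from $u$, which is $d_u$. A labeled $u$ also receives weight $d_u$, at time 0. Each oriented edge is thus counted with weight $\omega_{uv}$, and the right side is $2\Phi(\theta)$. □

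This argument applies to any one-parameter group of affine isometries of a Hilbert space. For translations of $\mathbb R$, and $a:V_0\to\mathbb R$ with $a(\gamma):=a_{\gamma_+}-a_{\gamma_-}$, it gives

$$\min_{f=a\text{ on }V_0}\|\theta+df\|_\omega^2=\frac12\sum_\gamma w(\gamma)\big(\theta(\gamma)+a(\gamma)\big)^2. \tag{9}$$

When $a=0$, the left side is $\|P\theta\|_\omega^2$. For rotations of $\mathbb C$, it gives

$$M_k(\theta)=\frac12\sum_\gamma w(\gamma)\,|q_{\gamma_-}(k)-e^{2\pi ik\theta(\gamma)}q_{\gamma_+}(k)|^2. \tag{10}$$

The same weights appear in (8) and (9), so the conditioning of $\Phi$ depends only on the labels.

**Proposition 4.** *Suppose all labels have densities in $[\alpha,\beta]$ with $\alpha>0$. Then $\Phi-\beta^{-1}\|\cdot\|_\omega^2$ and $\alpha^{-1}\|\cdot\|^2_\omega-\Phi$ are convex on $\mathcal F$. The solution is unique, and its densities lie in $[\alpha,\beta]$.*

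*Proof.* Each $\mu_b$ has density in $[1/\beta,1/\alpha]$, and so does any average of translates of these measures. This covers the measures $\nu$ in (3), giving $2/\beta\le C_\gamma''\le2/\alpha$. Now compare (8) with (9) term by term. Uniqueness follows from strong convexity. By (4), the same bounds hold for $dQ_v^\theta$, which gives the last claim. □

For arbitrary labels the solution need not be unique: a vertex between two antipodal points has two midpoints available. Its winding numbers are unique nonetheless.

**Proposition 5.** *Let $c$ be a closed walk of unlabeled vertices. All minimizers of $\Phi$ have the same value $\theta(c)$. This value is continuous in the labels with respect to $\mathcal W_2$.*

*Proof.* Let $\theta,\theta'$ be minimizers. Every term of (8) is convex, so every term is affine on the segment joining them. Take an excursion that goes from a label to $c$, runs $n$ times around $c$, and retraces its steps. Its fluxes are $n\theta(c)$ and $n\theta'(c)$. By (3), $n|\theta(c)-\theta'(c)|\le1$. Since $n$ is arbitrary, $\theta(c)=\theta'(c)$.

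If the labels converge in $\mathcal W_2$, then (1) and (2) show that each centered coefficient $q_b(k)$ converges. By (6) and the bound on $M_k$, the functions $\Phi$ converge locally uniformly. Their minimizers in $\mathcal F$ are bounded, and every limit point minimizes the limiting function. Uniqueness of $\theta(c)$ now gives continuity. □

### 3.2. Application to Point Labels

We now take $\rho_b=\delta_{a_b}$ and $Q_b(s)=a_b+\lfloor s\rfloor$. The arithmetic of the winding numbers determines the shape of the solution.

**Proposition 6.** *A point-valued solution exists if and only if all winding numbers around unlabeled cycles are integers. For $v\in U$, let $\Lambda_v$ be the group of winding numbers of closed walks in the component of $G[U]$ containing $v$. Every solution has the following properties.*

- *If $\Lambda_v\subseteq\mathbb Q$, then $\rho_v$ is finitely supported, with at least $[\Lambda_v+\mathbb Z:\mathbb Z]$ atoms.*
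- *Otherwise $\rho_v$ has no atoms, and its support is a Cantor set of Hausdorff dimension zero.*

*Proof.* A point-valued solution has an integer optimal flux, so the winding numbers are integers. Conversely, suppose they are integers. After a gauge change, a minimizer $\theta$ vanishes on a spanning forest of $G[U]$, and so is an integer on all of $G[U]$. Set $x_v^s:=Q_v^\theta(s)\bmod1$. For each edge $uv$ with $u\in U$, we have $Q^\theta_v(s+\theta_{uv})\equiv x^s_v$. The average over $s$ of the energy of $x^s$ is thus at most $\Phi(\theta)$, so almost every $x^s$ is a solution.

By (4), $dQ_v^\theta$ is the law of $-\Theta\bmod 1$, which is purely atomic. Two walks from $v$ to $V_0$ with the same last edge differ in flux by an element of $\Lambda_v$, and every element occurs. The jumps of $Q_v^\theta$ therefore form a finite, nonempty union of cosets of $(\Lambda_v+\mathbb Z)/\mathbb Z$. The group $\Lambda_v$ is finitely generated. If it is rational, $Q_v^\theta$ is a step function, and each step in a period gives one atom.

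Otherwise the jumps are dense, so $Q_v^\theta$ is strictly increasing and $\rho_v$ has no atoms. Each jump leaves a gap in the support. Walks of length at most $L$ account for at most $(2L+1)^{|E|}$ gaps, whose total length is exponentially close to 1. The support is thus covered by polynomially many arcs of exponentially small length. It has dimension zero and no isolated points. □

Call a simple cycle in $G[U]$ *anchored* if three vertex-disjoint paths join it to $V_0$.

**Proposition 7.** *If there is no anchored cycle, then a point-valued solution exists for all weights and point labels. If there is one, then for some weights and point labels every solution has Cantor support at each vertex of that cycle.*

*Proof.* We first show that a minimizer $\theta$ has $\theta(c)=0$ on every unanchored simple cycle $c$ in $G[U]$. By Menger's theorem, a set $S$ of at most two vertices meets every path from $c$ to $V_0$. Let $R\subseteq U$ be the set of vertices reachable from $c\setminus S$ in $G-S$. Let $G'$ consist of the edges meeting $R$ and any edge within $S$, so that $c\subseteq G'$.

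Suppose $S=\{x,y\}$. Let $h$, with values in $[0,1]$, minimize the scalar Dirichlet energy on $G'$ subject to $h_x=0$ and $h_y=1$. Call this energy $\mathcal C$, and write $\rho=\rho^\theta$. Testing with the scalar function $u\mapsto\mathcal W_2(\rho_x,\rho_u)$ shows that $G'$ contributes at least $\mathcal C\,\mathcal W_2^2(\rho_x,\rho_y)$ to $\mathcal E[\rho]$.

This bound is attained as follows. Choose $t$ optimal in (1) for $Q^\theta_x,Q^\theta_y$. Use the quantile functions $(1-h_u)Q^\theta_x+h_uT_tQ^\theta_y$ on $R$, and replace $\theta$ on $G'$ by $d(t\mathbf 1_y)$. The new flux is again a minimizer, and it sums to zero around $c$. If $S=\{x\}$, do the same with $h=0$ and $t=0$. Proposition 5 gives $\theta(c)=0$, and Proposition 6 gives the first claim.

Now let $c$ be anchored. We may assume the three paths meet $c\cup V_0$ only at their ends, so they cut $c$ into three arcs. Choose weights making the series conductance of each arc 1 and of each path 6. Give the remaining edges total weight less than $4/9$. Put labels $0,r/3,2r/3$ at the ends of the paths and $0$ elsewhere. For $r=0$, the solution is constant and $\theta(c)=0$.

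For $r=1$, consider a point-valued map that is constant on each path and harmonic along each arc, turning through $1/3$. Its energy is less than $\frac13+\frac14\cdot\frac49=\frac49$. Suppose that $\theta(c)=0$. After a gauge change, $\theta$ vanishes on $c$ and on the paths, except for their last edges. For each $s$, these edges then contribute to $F$ the scalar energy of a real function with boundary values $y_j\in j/3+\mathbb Z$, $j=0,1,2$. The network is electrically equivalent to a star with three resistances $\frac13+\frac16=\frac12$. Its energy is therefore at least

$$\frac23\sum_{i<j}(y_i-y_j)^2\ge\frac23\Big(\frac19+\frac19+\frac49\Big)=\frac49,$$

a contradiction. So $\theta(c)\neq0$ at $r=1$. By Proposition 5, it is irrational for some $r$, and Proposition 6 applies. □

In short, point-valued maps can acquire a vortex only through a jump in winding number, and propagated maps cannot jump. The Cantor solutions that this forces are nevertheless rare.

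**Proposition 8.** *For almost every choice of weights and almost every choice of point labels, all winding numbers around unlabeled cycles are rational. Hence all solutions are finitely supported.*

*Proof.* Suppose a minimizer $\theta$ has $\theta(c)\notin\mathbb Q$ for a simple cycle $c$ in $G[U]$. By the preceding proof, $c$ is anchored. Choose a $\mathbb Q$-linear map $\varphi:\mathbb R\to\mathbb Q$ with $\varphi(1)=0$ and $\varphi(\theta(c))=1$. The rational flux $\xi:=\varphi\circ\theta$ has $\xi(c)=1$, and $\xi(\gamma)=0$ whenever $\theta(\gamma)\in\mathbb Z$.

For $t\notin\mathbb Z$ we have $C_\gamma'(t)=2a(\gamma)+2\lfloor t\rfloor+1$. Every term of (8) is thus differentiable at $\theta$ along $\xi$. Dominated convergence gives

$$\sum_\gamma w(\gamma)\xi(\gamma)a(\gamma)=-\sum_\gamma w(\gamma)\xi(\gamma)\big(\lfloor\theta(\gamma)\rfloor+\tfrac12\big). \tag{11}$$

There are countably many pairs $(c,\xi)$ with $c$ anchored, $\xi$ rational, and $\xi(c)=1$. Fix one. It suffices to show that for almost all weights and labels, no $\theta$ satisfies (11).

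For fixed weights, the right side takes values in a null set. Indeed, restrict $\theta$ to a bounded box and keep only excursions of length at most $L$. There are polynomially many distinct hyperplanes $\theta(\gamma)\in\mathbb Z$ meeting the box. They cut it into polynomially many cells, counting all dimensions. The truncated sum is constant on each cell, and the remainder is exponentially small in $L$.

It remains to see that the left side is a nonzero linear form in $a$ for almost all weights. By (9), it is the odd part of

$$a\mapsto\min_{f=a\text{ on }V_0}\|\xi+df\|_\omega^2,$$

so its coefficients are rational functions of $\omega$. Since $c$ is anchored, two distinct labels are joined by two simple excursions that differ only in using complementary arcs of $c$. One of them, say $\gamma$ of length $\ell$, has $\xi(\gamma)\ne0$. Give its edges weight 1 and let all other weights tend to 0. The displayed minimum tends to $(\xi(\gamma)+a(\gamma))^2/\ell$, which is not even in $a$. So these rational functions are not all identically zero. □

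## 4. Algorithm Details

We minimize (6) by accelerated gradient descent, keeping finitely many modes. A sharp cutoff can destroy convexity, so in general we damp the modes with a positive kernel. Accuracy is measured against $D$, the total weight of the edges at the labels, which does not grow with the unlabeled part of the graph.

**Proposition 9.** *Given the centered coefficients $q_b(k)$ and $0<\varepsilon<1/2$, one can compute an extension $\tilde\rho$ with $\mathcal E[\tilde\rho]\le\min\mathcal E+\varepsilon D$, and an estimate of $\min\mathcal E$ within $\varepsilon D$. The number of systems (7) to be solved is:*

- *$O(\varepsilon^{-2}\log\varepsilon^{-1})$ for arbitrary labels;*
- *$O(\alpha^{-1}\beta^{1/2}\varepsilon^{-1/2}\log\varepsilon^{-1})$ for densities in $[\alpha,\beta]$;*
- *$O_{\alpha,\beta,\zeta}(\log^2\varepsilon^{-1})$ if also $|q_b(k)|\le\zeta e^{-|k|/\zeta}$, as for positive analytic densities.*

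*No constant depends on the graph or its weights. The remaining work is $O(|E|)$ per system.*

*Proof.* Let $\lambda_k=\lambda_{-k}\in[0,1]$ be finitely supported, with $\lambda_0=1$. Put

$$J(s):=\sum_k\lambda_ke^{2\pi iks},\qquad\Phi_\lambda(\theta):=\|P\theta\|_\omega^2+\sum_{k\ne0}\lambda_kM_k(\theta)\le\Phi(\theta).$$

We will choose $\lambda$ so that every label satisfies

$$0<A_0\le J*\mu_b\le A_1,\qquad\sum_{k\ne0}(1-\lambda_k)|q_b(k)|^2\le\varepsilon/2. \tag{12}$$

By (9) and (10), $\Phi_\lambda$ has the form (8), with costs whose second derivatives $2J*\nu$ lie in $[2A_0,2A_1]$. As in Proposition 4, it is $2A_0$-strongly convex and $2A_1$-smooth on $\mathcal F$. Its gradient at $\theta\in\mathcal F$, for the inner product of $\|\cdot\|_\omega$, is

$$2\theta_{uv}+8\pi\sum_{k\ge1}k\lambda_k\operatorname{Im}\big(\overline{z_u(k)}\,e^{2\pi ik\theta_{uv}}z_v(k)\big).$$

It lies in $\mathcal F$ by gauge invariance and costs one solve per retained mode.

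Start from $\theta=0$, where $\Phi_\lambda\le D/12$. After $n$ accelerated steps, the optimality gap is at most $2(1-\sqrt{A_0/A_1})^n$ times its initial value (Nesterov, 2004, §2.2). Thus $O(\sqrt{A_1/A_0}\log\varepsilon^{-1})$ steps give $\Phi_\lambda(\theta)\le\min\mathcal E+\varepsilon D/2$.

For $v\in U$, output

$$\tilde Q_v(s):=s+\sum_{k\ne0}\lambda_kz_v(k)e^{2\pi iks}.$$

Its derivative $J*dQ_v^\theta$ is positive by (4) and (12), so it is a quantile function. On edges within $U$, use $\lambda_k^2\le\lambda_k$. On edges at labels, use $|x-\lambda_k y|^2\le\lambda_k|x-y|^2+(1-\lambda_k)|x|^2$. Together these give

$$\mathcal E[\tilde\rho]\le F(\tilde Q,\theta)\le\Phi_\lambda(\theta)+\varepsilon D/2.$$

This proves the accuracy of $\tilde\rho$ and of the estimate $\Phi_\lambda(\theta)$.

To arrange (12), we use the Jackson kernel. Let $t_l:=\max(K-|l|,0)$ and $j_k:=\sum_lt_lt_{l+k}/\sum_lt_l^2$, which vanishes for $|k|\ge2K$. We have $\sum t_l=K^2$, $\sum t_l^2\ge2K^3/3$, and $\sum_l(t_{l+k}-t_l)^2\le2Kk^2$. Hence

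$$0\le\sum_kj_ke^{2\pi iks}\le\frac{3K}2,\qquad 1-j_k\le\min\Big(1,\frac{3k^2}{2K^2}\Big).$$

For arbitrary labels, take $K=\lceil1/\varepsilon\rceil$ and $\lambda_k=(1-\varepsilon)j_k$ for $k\neq0$. Then $A_0=\varepsilon$ and $A_1=3K/2$. The sum in (12) is at most $\varepsilon/12+5/(4\pi^2K)<\varepsilon/2$.

For bounded densities, take $\lambda=j$ and $K=\lceil(\alpha\varepsilon)^{-1/2}\rceil$. Then $A_0=1/\beta$ and $A_1=1/\alpha$. The sum is controlled by $4\pi^2\sum k^2|q_b(k)|^2\le\int_0^1(Q_b')^2\le1/\alpha$.

Under exponential decay, let $\lambda$ be the indicator of $|k|\le K$. For a suitable $K=O(\log\varepsilon^{-1})$, (12) holds with $A_0=1/(2\beta)$ and $A_1=2/\alpha$. □

We count exact solves here and do not analyze rounding errors. The systems (7) are Hermitian and diagonally dominant, a class with nearly linear-time solvers (Kyng et al., 2016).

## 5. Limits on Accuracy

On the line, finitely supported rational labels propagate exactly in polynomial time, with one solve per breakpoint of the quantile functions. On the circle, the fluxes of walks can encode subset sums.

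**Proposition 10.** *Computing $\min\mathcal E$ within $2^{-N}$ is #P-hard, where $N$ is given in unary and the weights and masses are rationals in binary. This holds for planar graphs of maximum degree five, with each label supported on at most two of the points $0,\frac14,\frac12,\frac34$.*

*Proof.* Counting the subsets of positive integers $x_1,\dots,x_n$ with sum $y$ is #P-hard (Simon, 1977). We may assume that $n$ is even, adding an item $y+1$ if needed, and that $0\le y\le X:=\sum x_i$. Put $\eta:=1/(4X+4)$ and $\kappa:=2^{4n+16}$.

*The instance.* The unlabeled graph $H$ has unit weights and hubs $h_0,\dots,h_n$. For each $i$, two vertices $m_i^0,m_i^1$ are adjacent to both $h_{i-1}$ and $h_i$. Two more vertices $u_-,u_+$ are adjacent to $h_0,h_n$, respectively. Each of these $3n+3$ vertices is joined to its own labeled leaf by an edge of weight $\kappa$.

For $0<p<1$, let $\sigma_p:=p\delta_0+(1-p)\delta_{1/2}$. Its quantile function $R_p$ equals $0$ on $[0,p)$ and $\frac12$ on $[p,1)$. The leaves are labeled as follows, for parameters $j,j'\in\{0,1\}$.

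| Vertex | Label of its leaf |
|---|---|
| $h_i$ | $\delta_{1/4}$ for even $i$, $\delta_{3/4}$ for odd $i$ |
| $m_i^0$ | $\sigma_{1/2}$ |
| $m_i^1$ | $\sigma_{1/2+(-1)^ix_i\eta}$ |
| $u_-$ | $\sigma_{(1+j)\eta}$ |
| $u_+$ | $\sigma_{(y+1+j')\eta}$ |

Use the quantile functions $a+\lfloor s\rfloor$ and $R_p$, and fix the gauge so that $\theta=0$ on leaf edges. Excursions correspond to walks $v_0,\dots,v_\ell$ in $H$, with weight

$$\kappa^2\Big/\prod_{i=0}^\ell(\kappa+\deg_Hv_i)\le\kappa^{1-\ell}.$$

*The optimal flux.* Every edge of $H$ joins a hub, with label $\delta_a$, to a vertex with label $\sigma_p$. Oriented away from the hub, its cost is

$$C(t)=\int_t^{t+1}(R_p(s)-a)^2\,ds,\qquad C'(t)=2(R_p(t)-a)+1\ \text{ a.e.}$$

Thus $|C'|\ge\frac12$, and the minimum is at $0$ when $a=\frac14$ and at $p$ when $a=\frac34$. Let $\theta^0$ collect these minimizers. Its values lie in $\eta\mathbb Z$ and do not depend on $j,j'$.

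Compare $\theta$ with $\theta^0$ in (8), and let $\Delta:=\sum_e|\theta_e-\theta^0_e|$. Terms with $\ell=0$ vanish. Terms with $\ell=1$ have weight at least $\frac12$ and occur in both orientations, so their contribution increases by at least $\Delta/4$.

For any excursion, $0\le C_\gamma(t)\le(|t|+2)^2$ and $|\theta^0(\gamma)|\le\ell$. By convexity, the slopes of $C_\gamma$ at $\theta^0(\gamma)$ have magnitude at most $(\ell+3)^2$. The remaining terms therefore decrease by at most

$$\Delta\,(3n+3)\sum_{\ell\ge2}\ell(\ell+3)^2\,4^\ell\kappa^{1-\ell}\le\Delta\,(3n+3)\,2^{11}/\kappa\le\Delta/8.$$

So $\theta^0$ minimizes $\Phi$ in all four instances.

*Counting.* Let $E_{jj'}$ be the four minimal energies. In their mixed difference, only excursions joining the leaves of $u_-$ and $u_+$ survive. Since $R_p-R_{p+\eta}$ is half the indicator of $[p,p+\eta)+\mathbb Z$, expanding the squares in (8) gives

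$$E_{01}+E_{10}-E_{00}-E_{11}=\frac\eta2\sum_{\gamma:\,u_-\to u_+}w(\gamma)\,\mathbf 1\big[\theta^0(\gamma)\equiv y\eta\ (\mathrm{mod}\ 1)\big].$$

The shortest walks from $u_-$ to $u_+$ have length $L=2n+2$ and a common, explicit weight $w_0\ge\kappa^{1-L}/2$. Passing from $h_{i-1}$ to $h_i$ through a vertex with label $\sigma_p$ adds $(-1)^ip$ to the flux. As $n$ is even, the walk using $m_i^1$ exactly for $i\in I$ has flux $\eta\sum_{i\in I}x_i$. It satisfies the congruence exactly when $\sum_{i\in I}x_i=y$.

Longer walks have total weight at most $\sum_{\ell>L}4^\ell\kappa^{1-\ell}\le2^{-8}w_0$. The number of subsets is therefore the integer nearest to $2/(\eta w_0)$ times the mixed difference. It suffices to know each $E_{jj'}$ within $\eta w_0/32$, which takes polynomially many bits. □

## 6. An Example

Fractional winding already appears in the linear program of Solomon et al. (2014), with unit weights and 24 bins. View the circle as a 24-hour clock and measure distance in hours. Take a triangle of unlabeled vertices and attach three labeled leaves to each. The leaves carry point masses at hour 4 for the first vertex, 12 for the second, and 20 for the third.

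**Point-Valued Maps** Suppose vertex $i$ is displaced by $u_i$ from its label. The energy is

$$3\sum_iu_i^2+\sum_i(g_i+u_{i+1}-u_i)^2$$

for some $g_i\in8+24\mathbb Z$. Minimizing over $u$ gives $\frac12\sum g_i^2+\frac16(\sum g_i)^2$. This equals 192 when all $g_i=8$. Otherwise it is at least $\frac12(64+64+256)=192$.

**Half a Turn** Instead give the three vertices the uniform distributions on $\{4,8\}$, $\{11,13\}$, and $\{16,20\}$. Transport mass along

$$4\to11\to16\to8\to13\to20\to4 .$$

This route circles the clock once while circling the triangle twice. The leaves contribute $3(8+1+8)=51$ and the triangle contributes $37+37+64=138$, for a total of 189. No optimum is point-valued, with or without bins.

By Proposition 6, the winding number of the unbinned solution is not an integer. Sliding the labels together brings it continuously to zero. Along the way, this unweighted twelve-vertex graph propagates point labels to Cantor sets.

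## 7. Conclusion

The quantile solve of the real line extends to the circle once each edge carries a real flux. The energy is convex in that flux, with conditioning governed by the labels alone. Winding numbers around unlabeled cycles then vary continuously, which explains when point labels fail to propagate to points.

Several questions remain. Proposition 8 does not decide whether rational weights and rational point labels always give rational winding numbers. Our hardness proof uses large weights and two-atom labels, and we do not know whether either is needed. Finally, the guarantee in Proposition 9 is additive, and a relative guarantee with a graph-independent number of solves would be valuable.
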